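\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\textsc{Extreme eigenvalues of the Hadamard product of sample covariance matrices with heavy-tailed entries}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X\in\R^{n\times d}$ and $Y\in\R^{n\times p}$ be independent matrices with i.i.d.\ centered entries of unit variance, and let $M=\frac1dXX^\top\odot\frac1pYY^\top$, where $\frac n{dp}\to\gamma>0$ and $\frac pd\to a>0$. We show that the largest eigenvalue of $M$ converges in probability to the right edge of the Marchenko--Pastur law if and only if both entry distributions have tails $o(t^{-6})$. The smallest nontrivial eigenvalue converges to the left edge with no further assumption. If the entries have a moment of order $2+\delta$, the leading eigenvalues are asymptotically an explicit function of the leading diagonal entries, which gives Poisson limits for power tails of index in $(2,6]$. Under the same moment assumption, we find the exact condition for convergence to the right edge for the Hadamard product of the two sample correlation matrices. For power tails, outside a discrete set of critical values, its largest eigenvalue converges to a step function of the sum of the two tail indices.
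\end{abstract}

\section{Introduction and main results}

For a sample covariance matrix $\frac1dXX^\top$ with i.i.d.\ standardized entries and $\frac nd\to\gamma$, the role of the moments of the entries is well understood. A finite variance is enough for the empirical eigenvalue distribution to converge to the Marchenko--Pastur law $\mu_{\mathrm{MP}_\gamma}$ \cite{MP}, whose edges are
\[
\lambda_\pm=(1\pm\sqrt\gamma)^2.
\]
With four moments, the extreme nontrivial eigenvalues converge to $\lambda_\pm$ \cite{YBK,BY}. The exact condition for convergence in probability at the right edge is a tail $o(t^{-4})$ \cite{Sil}, and heavier tails produce Poisson statistics \cite{ABP}; see \cite{Sos,Dia} for Wigner matrices. At the left edge, Tikhomirov \cite{Tik} showed that a finite variance suffices. Extreme eigenvalues of sample correlation matrices without a fourth moment are studied in \cite{HM}.

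Entrywise products of such matrices occur in the neural tangent kernel \cite{BP}. This led Abou Assaly and Benigni \cite{AAB} to study
\begin{equation}\label{eq:M}
M=\frac1dXX^\top\odot\frac1pYY^\top,\qquad (A\odot B)_{ij}=A_{ij}B_{ij},
\end{equation}
for $n$ of order $dp$. They proved the Marchenko--Pastur law under a fourth moment assumption and asked whether that moment is needed. If $x_i,y_i$ are the rows of $X,Y$, then $M$ is the Gram matrix of the tensors $x_i\otimes y_i/\sqrt{dp}$. The bulk of such models is also treated in \cite{AHH,Lyt,CYY,BZ}, and general criteria are given in \cite{Yas}.

The known results on the right edge concern light tails. Ambainis, Harrow and Hastings \cite{AHH} located the largest eigenvalue for tensor products of uniform complex unit vectors, and left the smallest one open. For bounded entries, and by truncation for entries with more than six moments, both edges can be obtained from the inequalities of \cite{BBvH,BvH}. Kernel matrices in polynomial regimes are considered in \cite{KNH}. The local laws and Tracy--Widom limits of \cite{FMPW,CL} assume strong concentration of quadratic forms, which heavy tails rule out.

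A truncation shows that the fourth moment plays no role in the bulk (Proposition \ref{prop:bulk}). We therefore ask which features of the spectrum of $M$ depend on the tails, and how the tails of the two factors combine. We work under the following assumptions.

\begin{ass}\label{ass:var}
The matrices $X\in\R^{n\times d}$ and $Y\in\R^{n\times p}$ are independent. Their entries are i.i.d.\ copies of $\xi$ and $\eta$ respectively, two centered variables of variance one whose laws do not depend on $n$.
\end{ass}

\begin{ass}\label{ass:dim}
With $N=dp$, we have $\frac nN\to\gamma\in(0,\infty)$ and $\frac pd\to a\in(0,\infty)$ as $n\to\infty$.
\end{ass}

Eigenvalues are ordered as $\lambda_1\geqslant\dots\geqslant\lambda_n$. Since $M$ has rank at most $N$, its smallest nontrivial eigenvalue is $\lambda_{n\wedge N}(M)$. Our first result settles both edges.

\begin{thm}\label{thm:edges}
Under Assumptions \ref{ass:var} and \ref{ass:dim}:
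\begin{enumerate}[label=(\roman*)]
\item $\lambda_1(M)\to\lambda_+$ in probability if and only if $t^6\big(\P(|\xi|>t)+\P(|\eta|>t)\big)\to0$ as $t\to\infty$;
\item $\lambda_{n\wedge N}(M)\to\lambda_-$ in probability.
\end{enumerate}
\end{thm}

For $\gamma>1$, part (ii) concerns the bottom of the spectrum of a sum of independent rank-one matrices, which is the setting of Chafa\"i and Tikhomirov \cite{CT}. The new case is $\gamma<1$, where the relevant $N$ rank-one summands are built from only $d+p$ independent vectors.

To describe the outliers we need slightly more integrability. We do not know whether it can be removed.

\begin{ass}\label{ass:delta}
There is $\delta\in(0,1]$ such that $\E|\xi|^{2+\delta}+\E|\eta|^{2+\delta}<\infty$.
\end{ass}

The answer involves the function known from spiked covariance models \cite{BBP,BS},
\[
\phi(\theta)=\theta+\frac{\gamma\theta}{\theta-1},\qquad \rho_+(\theta)=\phi\big(\theta\vee(1+\sqrt\gamma)\big).
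\]
In particular $\rho_+(\theta)=\lambda_+$ for $\theta\leqslant1+\sqrt\gamma$.

\begin{thm}\label{thm:diag}
Let $M_{(k)}$ be the $k$-th largest diagonal entry of $M$. Under Assumptions \ref{ass:var}, \ref{ass:dim} and \ref{ass:delta}, for each fixed $k$,
\[
\frac{\lambda_k(M)}{\rho_+(M_{(k)})}\longrightarrow1\quad\text{in probability}.
\]
\end{thm}

No regularity of the tails is required here. For power tails we obtain the limit laws.

\begin{cor}\label{cor:poisson}
Under Assumptions \ref{ass:var} and \ref{ass:dim}, suppose that $t^\alpha\P(|\xi|>t)\to c_x$ and $t^\alpha\P(|\eta|>t)\to c_y$, with $2<\alpha\leqslant6$ and $0<c_x+c_y<\infty$. Let $\zeta_1>\zeta_2>\cdots$ be the Poisson process on $(0,\infty)$ whose mean number of points above $t$ is $\gamma(ac_x+a^{2-\alpha/2}c_y)t^{-\alpha/2}$. Then, in distribution and jointly for finitely many $k$,
\[
\lambda_k(M)\to\rho_+(1+\zeta_k)\quad\text{if }\alpha=6,\qquad d^{1-6/\alpha}\lambda_k(M)\to\zeta_k\quad\text{if }\alpha<6.
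\]
\end{cor}

Since the leading outliers come from the diagonal, one may try to remove them by normalizing. The matrix
\[
R=\Big(M_{ij}\big/\sqrt{M_{ii}M_{jj}}\Big)_{i,j\leqslant n}
\]
is the Hadamard product of the uncentered sample correlation matrices of $X$ and $Y$, and is well defined with probability tending to one. Its outliers are governed by the \emph{product} of the two tails,
\[
h(t)=\P(|\xi|>t)\,\P(|\eta|>t).
\]

\begin{thm}\label{thm:corr}
Under Assumptions \ref{ass:var}, \ref{ass:dim} and \ref{ass:delta}, the following hold, with limits and error terms for eigenvalues understood in probability.
\begin{enumerate}[label=(\roman*)]
\item Let $k\geqslant2$ be an integer. If $t^{4+4/k}h(t)\to0$ then $\lambda_1(R)\leqslant\rho_+(k-1)+o(1)$. If $t^{4+4/k}h(t)\to\infty$ then $\lambda_1(R)\geqslant\rho_+(k)-o(1)$.
\item $\lambda_1(R)\to\lambda_+$ if and only if $t^{4+4/k_\gamma}h(t)\to0$, where $k_\gamma=\lfloor\sqrt\gamma\rfloor+2$.
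\item Let $\gamma<1$. Then $\lambda_n(R)\to\lambda_-$ if and only if $t^6h(t)\to0$. If $t^6h(t)\to\infty$ then $\lambda_n(R)\to0$.
\end{enumerate}
In particular, if the two tails are $t^{-\alpha_x+o(1)}$ and $t^{-\alpha_y+o(1)}$ with $\alpha_x,\alpha_y>2$, and $4/(\alpha_x+\alpha_y-4)$ is not an integer, then
\begin{equation}\label{eq:stair}
\lambda_1(R)\longrightarrow\rho_+\left(\left\lfloor\frac4{\alpha_x+\alpha_y-4}\right\rfloor\right).
\end{equation}
\end{thm}

Thus for $R$ a light factor can compensate for a heavy one, and the critical exponent depends on $\gamma$. Normalization can also destroy the left edge: for $\gamma<1$ and $\alpha_x+\alpha_y<6$, we have $\lambda_n(M)\to\lambda_->0$ but $\lambda_n(R)\to0$. The integer in \eqref{eq:stair} counts rows whose tensors are all nearly parallel to one coordinate tensor $e_j\otimes e_l$.

\section{Proof of the main results}

Propositions \ref{prop:bulk} and \ref{prop:sv} collect the bulk limit and a consequence of \cite{BvH}. Proposition \ref{prop:left} treats the left edge. We then set aside the rows that contain a large entry. Their Gram matrix is close to a sparse matrix (Proposition \ref{prop:sparse}), and the other rows look isotropic on their span (Proposition \ref{prop:iso}). They therefore act as spikes, even though their number may be a power of $n$ (Proposition \ref{prop:spike}). Proposition \ref{prop:cluster} describes the sparse matrix, and the theorems are deduced at the end.

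We write $z_i=x_i\otimes y_i/\sqrt N$ and let $Z$ be the matrix with rows $z_i^\top$, so that $M=ZZ^\top$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $K_T$ is the principal submatrix of $K$ indexed by $T$. For $H\in\R^{N\times N}$, the partial trace is the $p\times p$ matrix $\Tr_1H=\sum_j(e_j\otimes I_p)^\top H(e_j\otimes I_p)$. The abbreviation w.h.p.\ means with probability tending to one, and a random $o(1)$ tends to zero in probability. Constants $C,c>0$ do not depend on $n$. Assumptions \ref{ass:var} and \ref{ass:dim} are always in force.

We use two inequalities of Tropp. For independent positive semidefinite $m\times m$ matrices \cite[Theorem 5.1]{Tro16},
\begin{equation}\label{eq:chernoff}
\Big(\E\Big\|\sum_iA_i\Big\|\Big)^{1/2}\leqslant\Big\|\sum_i\E A_i\Big\|^{1/2}+C\Big(\log(2m)\,\E\max_i\|A_i\|\Big)^{1/2}.
\end{equation}
If a symmetric $m\times m$ martingale $(A_j)$ starts at $0$, has increments of norm at most $r$, and has predictable quadratic variation of norm at most $s$, then \cite{Tro11}
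\begin{equation}\label{eq:freedman}
\P\Big(\max_j\|A_j\|\geqslant t\Big)\leqslant2m\exp\Big(-\frac{t^2/2}{s+rt/3}\Big).
\end{equation}

\begin{prop}\label{prop:bulk}
The empirical eigenvalue distribution of $M$ converges weakly in probability to $\mu_{\mathrm{MP}_\gamma}$. Moreover, the vectors $\hat y_i=y_i/\max(|y_i|,\sqrt p)$ satisfy
\begin{equation}\label{eq:yhat}
\min_i|\hat y_i|=1-o(1),\qquad\Big\|\sum_i\hat y_i\hat y_i^\top\Big\|=(1+o(1))\frac np,
\end{equation}
and the analogous statement holds for $X$.
\end{prop}

\begin{proof}
Let $Z^{(b)}$ be built from the entries truncated at $b$ and recentered. Then $\frac1n\E\|Z-Z^{(b)}\|_F^2\to0$ as $b\to\infty$, uniformly in $n$. The first claim follows from the main theorem of \cite{AAB}, applied to $Z^{(b)}$, and the Hoffman--Wielandt inequality for singular values.

Hoeffding's inequality for the variables $Y_{il}^2\wedge b$ gives $\P(|y_i|^2<(1-\eps)p)\leqslant e^{-c_\eps p}$, hence the first part of \eqref{eq:yhat}. Taking the trace, the norm in \eqref{eq:yhat} is at least $(1-o(1))n/p$. Since $|\hat y_i|\leqslant1$ and $\E\hat y_i\hat y_i^\top\preceq I/p$, its expectation is at most $(1+o(1))n/p$ by \eqref{eq:chernoff}. These two bounds give the second part.
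\end{proof}

The next statement is a form of the singular value bounds of Brailovskaya and van Handel. We derive it from their spectral inclusion theorem.

\begin{prop}\label{prop:sv}
Let $B=\sum_\iota\zeta_\iota E_\iota$, where the $\zeta_\iota$ are independent, centered and of variance one, and the $E_\iota$ are deterministic real matrices with at most $d^3$ rows and columns. Suppose that $\|\zeta_\iota E_\iota\|\leqslant d^{-c}$, that the covariance matrix of the entries of $B$ has norm at most $d^{-c}$, and that
\[
b_-^2I\preceq\E BB^\top\preceq b_+^2I,\qquad\|\E B^\top B\|\leqslant b^2,\qquad 0\leqslant b_-,b_+,b\leqslant C.
\]
Then w.h.p.\ the spectrum of $BB^\top$ lies within $o(1)$ of $[(b_--b)_+^2,(b_++b)^2]$. The rates depend only on $c$ and $C$.
\end{prop}

\begin{proof}
Let $\ell_\iota$ be creation operators on the full Fock space, so that $\ell_\iota^*\ell_{\iota'}=\delta_{\iota\iota'}$. Set $B_{\rm f}=\sum_\iota E_\iota\otimes(\ell_\iota+\ell_\iota^*)$ and
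\[
H=\begin{pmatrix}I&B\\B^\top&-I\end{pmatrix},\qquad H_{\rm f}=\begin{pmatrix}I&B_{\rm f}\\B_{\rm f}^*&-I\end{pmatrix}.
\]
Let $m$ be the size of $H$, $r$ a bound on the norms of its independent centered summands, $\sigma^2=\|\E(H-\E H)^2\|$, and $v^2$ the norm of the covariance matrix of its entries. By \cite[Section 2.3.2]{BvH}, with probability at least $1-2me^{-t}$ every eigenvalue of $H$ is within
\[
C\big(v^{1/2}\sigma^{1/2}(\log m)^{3/4}+vt^{1/2}+r^{1/3}\sigma^{2/3}t^{2/3}+rt\big)
\]
of the spectrum of $H_{\rm f}$. This is $o(1)$ for $t=\log^2d$. By a Schur complement, a number $s>-1$ is in the spectrum of $H$ if and only if $s^2-1$ is in that of $BB^\top$, and likewise for $H_{\rm f}$ and $B_{\rm f}B_{\rm f}^*$.

Finally, $B_{\rm f}^*=A_1+A_2$ with $A_1=\sum E_\iota^\top\otimes\ell_\iota$ and $A_2=\sum E_\iota^\top\otimes\ell_\iota^*$. We have $A_1^*A_1=\E BB^\top\otimes1$ and $A_2A_2^*=\E B^\top B\otimes1$. Hence $b_--b\leqslant|B_{\rm f}^*w|\leqslant b_++b$ for every unit vector $w$.
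\end{proof}

We turn to the left edge. As in \cite{Tik}, we separate the bounded entries from the others. The unbounded part may have a very large norm, so we damp it by a contraction. The key observation is that this contraction is close to the identity after a partial trace.

\begin{prop}\label{prop:left}
We have $\lambda_{n\wedge N}(M)\geqslant\lambda_--o(1)$.
\end{prop}

\begin{proof}
We may assume $\gamma\neq1$. Fix a small $\eps>0$. There is a compactly supported $\psi:\R\to[0,1]$ with
\[
\E[\xi\psi(\xi)]=0,\qquad\E[(1+\xi^2)(1-\psi(\xi))]\leqslant\eps.
\]
Indeed, take $\1_{[-b,b]}$ with $b$ large and multiply it on one half-line by a suitable constant close to one. Given $X$ and $Y$, let $\chi_{ij}$ be independent Bernoulli variables with means $1-\psi(X_{ij})$. Put $X''_{ij}=\chi_{ij}X_{ij}$ and $X'=X-X''$. Conditionally on $(\chi,X'',Y)$, the entries $X'_{ij}$ with $\chi_{ij}=0$ are i.i.d., bounded and centered, with variance $\sigma^2=1+O(\eps)$. We write $\E'$ for this conditional expectation. By Hoeffding's inequality, w.h.p.\ every row and column of $\chi$ has average at most $2\eps$.

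Let $Z'$ and $Z''$ have rows $x_i'\otimes\hat y_i/\sqrt d$ and $x_i''\otimes\hat y_i/\sqrt d$. The matrix $Z$ is obtained from $Z'+Z''$ by multiplying each row by a number at least one. It is thus enough to bound the singular values of $Z'+Z''$ from below. The matrices $e_i(e_j\otimes\hat y_i)^\top$ are orthogonal to each other and have Frobenius norm at most one. Conditionally, $Z'$ therefore has summands of norm $O_\eps(d^{-1/2})$ and entry covariance of norm at most $\sigma^2/d$. These bounds persist if $Z'$ is multiplied by a contraction depending only on $(\chi,X'',Y)$. Also,
\begin{equation}\label{eq:uppervar}
\|\E'Z'Z'^\top\|\leqslant\sigma^2,\qquad\|\E'Z'^\top Z'\|\leqslant\frac{\sigma^2}d\Big\|\sum_i\hat y_i\hat y_i^\top\Big\|=\sigma^2\gamma+o(1).
\end{equation}

\emph{The case $\gamma<1$.} Define
\[
F=(I+\eps^{-1/2}Z''^\top Z'')^{-1/2},\qquad Q=\frac1d\Tr_1(I-F^2).
\]
Then $\|F\|\leqslant1$ and $\|Z''F\|\leqslant\eps^{1/4}$. We claim that $\E\|Q\|\leqslant C\eps^{1/4}$, with $C$ independent of $\eps$. Let $u_i=|x_i''|^2/d$, so that $\E u_i\leqslant\eps$. From $I-F^2\preceq\eps^{-1/2}Z''^\top Z''$ we get
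\[
0\preceq\E Q\preceq\frac{\eps^{-1/2}}d\sum_i\E[u_i]\,\E[\hat y_i\hat y_i^\top]\preceq\frac nN\sqrt\eps\,I.
\]
Let $Q^{(i)}$ be defined like $Q$ without row $i$. By the Sherman--Morrison formula, deleting this row increases $F^2$ by a positive semidefinite matrix of trace at most $\min(1,\eps^{-1/2}u_i)$. Hence $\|Q-Q^{(i)}\|_F\leqslant d^{-1}\min(1,\eps^{-1/2}u_i)$. The Efron--Stein inequality, summed over the entries, gives
\[
\E\|Q-\E Q\|_F^2\leqslant\sum_i\E\|Q-Q^{(i)}\|_F^2\leqslant\frac n{d^2}\sqrt\eps.
\]
Since $n=O(d^2)$, the claim follows.

Thus $\|Q\|\leqslant\eps^{1/8}$ with probability at least $1-C\eps^{1/8}$. For $B=Z'F$, the matrix $\E'BB^\top$ is diagonal, with entries
\[
\frac{\sigma^2}d\sum_j(1-\chi_{ij})|F(e_j\otimes\hat y_i)|^2\geqslant\sigma^2\big(|\hat y_i|^2-\|Q\|-2\eps\big).
\]
By Proposition \ref{prop:sv}, \eqref{eq:yhat} and \eqref{eq:uppervar}, with probability at least $1-C\eps^{1/8}-o(1)$,
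\[
\sqrt{\lambda_n(M)}\geqslant\sigma\Big(\sqrt{1-\eps^{1/8}-2\eps}-\sqrt\gamma\Big)-\eps^{1/4}-o(1).
\]
We conclude by letting $\eps\to0$.

\emph{The case $\gamma>1$.} Now take $F=(I+\eps^{-1/2}Z''Z''^\top)^{-1/2}$ and $B=(FZ')^\top$. We have $\|FZ''\|\leqslant\eps^{1/4}$ and $\E\Tr(I-F^2)\leqslant n\sqrt\eps$. The matrix $\E'BB^\top$ is block diagonal, with blocks
\[
\frac{\sigma^2}d\sum_i\omega_{ij}\hat y_i\hat y_i^\top,\qquad\omega_{ij}=(1-\chi_{ij})(F^2)_{ii}\in[0,1].
\]
With probability at least $1-\eps^{1/4}-o(1)$, we have $\sum_i(1-\omega_{ij})\leqslant3\eps^{1/4}n$ for all $j$. Then, for every unit vector $v$ and every $\Lambda>0$,
\[
\frac pn\sum_i\omega_{ij}\langle\hat y_i,v\rangle^2\geqslant\frac1n\sum_i\min\big(p\langle\hat y_i,v\rangle^2,\Lambda\big)-3\Lambda\eps^{1/4}.
\]
We bound the average as in \cite{KM}. Write $\min(s,\Lambda)=\int_0^\Lambda\1_{s>t}\,\mathrm dt$ and apply the Vapnik--Chervonenkis inequality to half-spaces. Since $p/n\to0$, the average is within $o(1)$ of its expectation, uniformly in $v$. Since $|y_1|^2/p\to1$ in probability, this expectation is $\E\min(\langle y_1,v\rangle^2,\Lambda)+o(1)$.

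The last quantity tends to one as $\Lambda\to\infty$, uniformly in $p$ and $v$. Indeed, truncating the entries writes $\langle y_1,v\rangle$ as a variable with bounded fourth moment plus one with arbitrarily small variance. We apply Proposition \ref{prop:sv} with \eqref{eq:uppervar}, and let $n\to\infty$, $\eps\to0$, $\Lambda\to\infty$ in this order. This gives $\sqrt{\lambda_N(M)}\geqslant\sqrt\gamma-1-o(1)$.
\end{proof}

In the next four propositions we also impose Assumption \ref{ass:delta}. Set
\[
\kappa=\delta/12,\qquad\tau=d^{1/2-\kappa},\qquad q=d^{-2\kappa},\qquad L=\lceil5/\kappa\rceil,
\]
and call an entry \emph{large} if its modulus exceeds $\tau$. By Markov's inequality and the centering, for large $n$,
\begin{equation}\label{eq:trunc}
d\,\P(|\xi|>\tau)\leqslant q,\qquad\sqrt d\,\big|\E[\xi\1_{|\xi|\leqslant\tau}]\big|\leqslant q,
\end{equation}
and similarly for $\eta$ and $p$. A row has more than $L$ large entries with probability at most $q^L\leqslant d^{-10}$. So the event $\Omega$ that every row of $X$ and of $Y$ has at most $L$ large entries holds w.h.p.

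Let $\tilde X,\tilde Y$ retain only the large entries, and write $x_i=\bar x_i+\tilde x_i$ and $y_i=\bar y_i+\tilde y_i$. The sparse model of $M$ is
\[
\Theta=\Big(I+\frac1d\tilde X\tilde X^\top\Big)\odot\Big(I+\frac1p\tilde Y\tilde Y^\top\Big).
\]
With $U_i=|\tilde x_i|^2/d$ and $V_i=|\tilde y_i|^2/p$, its diagonal entries are $D_i=(1+U_i)(1+V_i)$. Put $D=\diag(D_i)$ and $T=\{i:U_i+V_i>0\}$. Then $\Theta=\Theta_T\oplus I$, and $|T|\leqslant nd^{-\kappa}$ w.h.p.

\begin{prop}\label{prop:sparse}
We have $\max_i|M_{ii}/D_i-1|=o(1)$ and $\|D^{-1/2}(M_T\oplus I-\Theta)D^{-1/2}\|=o(1)$.
\end{prop}

\begin{proof}
By \eqref{eq:trunc} and the inequalities of Bernstein and Hoeffding, for any fixed unit vector $v$,
\begin{equation}\label{eq:small}
\P\Big(\big||\bar x_i|^2-\E|\bar x_i|^2\big|>d^{1-\kappa/2}\Big)+\P\Big(|\langle\bar x_i,v\rangle|>d^{1/2-\kappa/2}\Big)\leqslant Ce^{-cd^\kappa},
\end{equation}
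and similarly for $\bar y_i$. Since $|x_i|^2=|\bar x_i|^2+dU_i$ and $\E|\bar x_i|^2\sim d$, the first claim follows.

For the off-diagonal entries, let $\chi_i$ be the indicator of $\{i\in T,\ |\bar x_i|^2\leqslant2d,\ |\bar y_i|^2\leqslant2p\}$. W.h.p.\ it equals one for all $i\in T$. Define
\[
g_i=\chi_i\frac{\tilde x_i\otimes\tilde y_i}{\sqrt{ND_i}},\qquad f_i=\chi_i\frac{\bar x_i\otimes\bar y_i+\bar x_i\otimes\tilde y_i+\tilde x_i\otimes\bar y_i}{\sqrt{ND_i}}.
\]
These vectors have norm at most $2$. W.h.p.\ the off-diagonal entries of $D^{-1/2}\Theta D^{-1/2}$ are $\langle g_i,g_j\rangle$, and those of $D^{-1/2}(M_T\oplus I)D^{-1/2}$ are $\langle f_i+g_i,f_j+g_j\rangle$. It remains to bound $H=(\langle f_i,w_j\rangle\1_{i\neq j})$, where $w=f$ or $w=g$.

Each term of $f_i$ contains $\bar x_i$ or $\bar y_i$. Conditioning on row $j$ and using \eqref{eq:small}, we get $\E\max_{i,j}H_{ij}^2\leqslant Cd^{-\kappa}$. Next, given $\tilde x_i$, the coordinates of $\bar x_i$ are independent, with bounded variances and means $O(d^{-1/2})$. Hence $\E[\bar x_i\bar x_i^\top\mid\tilde x_i]\preceq CI$. The matrix $\tilde x_i\tilde x_i^\top/(d(1+U_i))$ is dominated by the coordinate projection onto the support of $\tilde x_i$, so its expectation is at most $(q/d)I$. The same bounds hold for $Y$. Since $\chi_i\leqslant\1_{U_i>0}+\1_{V_i>0}$ and $X,Y$ are independent, we obtain
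\[
\|\E f_if_i^\top\|+\|\E g_ig_i^\top\|\leqslant Cq/N.
\]

We now decouple, as in the treatment of independent heavy-tailed columns in \cite{Ver}. The matrix $H$ is four times the average of its restrictions $H_{J,J^c}$ over all subsets $J$ of $\{1,\dots,n\}$. Fix $J$ and let $W$ have rows $w_j^\top$, $j\notin J$. Three applications of \eqref{eq:chernoff} give
\begin{align*}
\E\|W\|^2&\leqslant C\log n,\\
\E\|H_{J,J^c}\|^2=\E\Big\|\sum_{i\in J}Wf_if_i^\top W^\top\Big\|&\leqslant Cq\,\E\|W\|^2+C\log n\;\E\max_{i\in J}|Wf_i|^2,\\
\E\max_{i\in J}|Wf_i|^2=\E\Big\|\sum_{j\notin J}\diag(H_{ij}^2)_{i\in J}\Big\|&\leqslant Cq+C\log n\;\E\max_{i,j}H_{ij}^2.
\end{align*}
In the second line we condition on the rows outside $J$, and in the third on those in $J$. Therefore $\E\|H\|^2\leqslant Cd^{-\kappa}\log^2n\to0$.
\end{proof}

For the rows outside $T$, we need an isotropic law that holds in operator norm on a large subspace.

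\begin{prop}\label{prop:iso}
Let $Z^\circ$ be built like $Z$ from independent matrices $X^\circ,Y^\circ$ with $m\sim n$ rows, whose entries are i.i.d., centered, of variance one and bounded by $2\tau$. Their laws may depend on $n$. Then $\|X^\circ\|+\|Y^\circ\|\leqslant C\sqrt n$ w.h.p., and the spectrum of $Z^\circ Z^{\circ\top}$ is within $o(1)$ of $[(1-\sqrt\gamma)_+^2,\lambda_+]$. Moreover, if $S=Z^{\circ\top}Z^\circ$ and $P$ is a deterministic orthogonal projection of rank at most $nd^{-\kappa}$, then for each fixed $\ell$,
\[
\Big\|PS^\ell P-\frac{\Tr S^\ell}N\,P\Big\|=o(1).
\]
\end{prop}

\begin{proof}
Let $z=x\otimes y/\sqrt N$ be a row of $Z^\circ$. For $0\preceq A\preceq2I$, the function $\sqrt{x^\top Ax/d}$ is convex and $\sqrt{2/d}$-Lipschitz. By Talagrand's convex concentration inequality, it has Gaussian tails around its $L^2$ norm on the scale $\tau/\sqrt d=d^{-\kappa}$. Thus
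\[
\P\big(|x^\top Ax-\Tr A|>td\big)\leqslant Ce^{-ct^2d^{2\kappa}},\qquad0<t\leqslant1,
\]
and similarly for $y$. Given $0\preceq H\preceq I_N$, apply this to $y$ with $A=I$, then to $x$ with $A=(I\otimes y)^\top H(I\otimes y)/p$, then to $y$ with $A=\Tr_1H/d$. With $\eps_n=d^{-\kappa/2}$ we get
\begin{equation}\label{eq:quad}
\P\big(|z^\top Hz-\Tr H/N|>\eps_n\big)\leqslant Ce^{-cd^\kappa}.
\end{equation}

All rows of $Y^\circ$ have squared norm $(1+o(1))p$. The proof of \eqref{eq:yhat} then gives $\|Y^\circ\|^2=(1+o(1))n$, and likewise for $X^\circ$. Conditionally on $Y^\circ$, Proposition \ref{prop:sv} applies to $B=Z^\circ$ with $b_\pm=1+o(1)$ and $b^2=\|Y^\circ\|^2/N$. This locates the spectrum.

Let $S_j$ be the sum of $zz^\top$ over the first $j$ rows, and put
\[
t_\ell(j)=\Tr S_j^\ell/N,\qquad\Gamma_\ell(j)=PS_j^\ell P-t_\ell(j)P.
\]
We prove $\max_{j\leqslant m}\|\Gamma_\ell(j)\|=o(1)$ by induction on $\ell$, starting from $\Gamma_0=0$. Let $z$ be row $j+1$ and $u_i=PS_j^iz$. Expand $(S_j+zz^\top)^\ell$ according to the first and last occurrences of $zz^\top$. This gives
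\begin{equation}\label{eq:incr}
\Gamma_\ell(j+1)-\Gamma_\ell(j)=\sum_{i+i'+r=\ell-1}c_r\Big(u_iu_{i'}^\top-\frac{z^\top S_j^{i+i'}z}N\,P\Big),
\end{equation}
where $c_0=1$ and, for $r\geqslant1$, $c_r=z^\top(S_j+zz^\top)^{r-1}z$ is a polynomial in the numbers $z^\top S_j^iz$, $i<r$.

Let $\mathcal E_j$ be the event that $\|S_j\|\leqslant\lambda_++1$ and
\[
|z^\top S_j^iz-t_i(j)|+|u_i|^2\leqslant C\eps_n\quad\text{for all }i<\ell.
\]
Given the first $j$ rows with $\|S_j\|\leqslant\lambda_++1$, it fails with probability at most $Ce^{-cd^\kappa}$, by \eqref{eq:quad} and the bound on the rank of $P$. Since $S_j\preceq S$, all the $\mathcal E_j$ hold w.h.p.

Let $\Delta_j$ be \eqref{eq:incr} multiplied by $\1_{\mathcal E_j}$, and let $\E_j$ be the expectation given the first $j$ rows. On $\mathcal E_j$, each $c_r$ is within $C\eps_n$ of a bounded function of those rows. The term in parentheses in \eqref{eq:incr} has conditional mean exactly $\Gamma_{i+i'}(j)/N$. Also, $\E zz^\top=I/N$ and the Cauchy--Schwarz inequality give $\|\E_j[\omega u_iu_{i'}^\top]\|\leqslant C\|\omega\|_\infty/N$ for any scalar variable $\omega$, when $\|S_j\|\leqslant\lambda_++1$. The complement of $\mathcal E_j$ contributes a negligible error to these means because $|z|\leqslant4\tau^2$. Hence
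\[
\|\E_j\Delta_j\|\leqslant\frac CN\Big(\eps_n+\max_{i<\ell}\|\Gamma_i(j)\|\Big),\qquad\|\Delta_j\|\leqslant C\eps_n,\qquad\|\E_j\Delta_j^2\|\leqslant\frac{C\eps_n}N.
\]
The last bound uses $\Delta_j^2\preceq\1_{\mathcal E_j}(C\eps_n\sum_{i<\ell}u_iu_i^\top+CN^{-2}I)$. By \eqref{eq:freedman}, w.h.p.\ all partial sums of $\Delta_j-\E_j\Delta_j$ have norm at most $\eps_n^{1/4}$. By the induction hypothesis, $\sum_j\|\E_j\Delta_j\|=o(1)$. This completes the induction.
\end{proof}

We can now use the Schur complement argument for low-rank perturbations, as in \cite{BGN}. For $\gamma<1$ and $\theta\geqslant0$, set $\rho_-(\theta)=\phi(\theta\wedge(1-\sqrt\gamma))$.

\begin{prop}\label{prop:spike}
Let $K=M$ or $K=R$. For each fixed $k$,
\[
\lambda_k(K)=(1+o(1))\,\rho_+\big(\lambda_k(K_T\oplus I)\big).
\]
If $\gamma<1$, then also $\lambda_n(K)=\rho_-\big(\lambda_n(K_T\oplus I)\big)+o(1)$.
\end{prop}

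\begin{proof}
The matrix $K$ is the Gram matrix of the vectors $z_i$, or of the vectors $z_i/|z_i|$. Collect those with $i\in T$ as the rows of $Z_1$, and the others as the rows of $Z_0$. Condition on $T$, with $|T|\leqslant nd^{-\kappa}$, and on the rows indexed by $T$. Let $P$ project onto the row space of $Z_1$.

Outside $T$, the entries are independent copies of $\xi$ and $\eta$ conditioned not to be large. By \eqref{eq:trunc}, $x_i=\sigma x_i^\circ+\mu\1$ with $\sigma\to1$, $\mu=o(d^{-1/2})$ and $x_i^\circ$ as in Proposition \ref{prop:iso}, and similarly for $y_i$. The matrix with rows $\mu\1\otimes y_i^\circ/\sqrt N$ has norm $|\mu|\sqrt d\,\|Y^\circ\|/\sqrt N=o(1)$, and the other terms involving the means are bounded in the same way. Also $|z_i|=1+o(1)$ uniformly for $i\notin T$, by Proposition \ref{prop:sparse}. Thus $\|Z_0-Z^\circ\|=o(1)$, and the spectral conclusions of Proposition \ref{prop:iso} hold for $Z_0$ and $S=Z_0^\top Z_0$.

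By Proposition \ref{prop:bulk} and interlacing, the empirical eigenvalue distributions of $Z_0Z_0^\top$ and of $K$ converge to $\mu_{\mathrm{MP}_\gamma}$. That of $S$ converges to $\nu=\gamma\mu_{\mathrm{MP}_\gamma}+(1-\gamma)\delta_0$. The transform $g(\lambda)=\int(\lambda-s)^{-1}\nu(\mathrm ds)$ satisfies $\lambda=1/g+\gamma/(1-g)$. On the real axis this reads
\[
g(\phi(\theta))=1/\theta\qquad\text{for }\theta>1+\sqrt\gamma\text{ and for }0<\theta<1-\sqrt\gamma.
\]

Fix $\eps>0$. Let $\lambda=\phi(\theta)$ range over $[\lambda_++\eps,\infty)$ and, if $\gamma<1$, over $[\eps,\lambda_--\eps]$. W.h.p.\ the functions $s\mapsto\lambda/(\lambda-s)$ are uniformly bounded and equicontinuous on a fixed compact set containing the spectrum of $S$ and the support of $\nu$. Moreover $\lambda g(\lambda)$ is bounded away from zero. Polynomial approximation therefore gives $\|\theta P(\lambda-S)^{-1}P-P\|=o(1)$ uniformly in $\lambda$. Since $Z_1=Z_1P$,
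\begin{equation}\label{eq:sandwich}
(1-o(1))\frac{K_T}\theta\preceq Z_1(\lambda-S)^{-1}Z_1^\top\preceq(1+o(1))\frac{K_T}\theta.
\end{equation}

The Schur complement of the block $Z_0Z_0^\top-\lambda$ in $K-\lambda$ is $\lambda\big(Z_1(\lambda-S)^{-1}Z_1^\top-I\big)$. In the upper range that block is negative definite. By Sylvester's law of inertia, $K$ has as many eigenvalues above $\lambda$ as the middle matrix in \eqref{eq:sandwich} has above $1$. In the lower range the block is positive definite, and the same holds for eigenvalues below $\lambda$ and below $1$.

The bulk limit gives $\lambda_k(K)\geqslant\lambda_+-o(1)$, and $0\leqslant\lambda_n(K)\leqslant\lambda_-+o(1)$ if $\gamma<1$. The function $\rho_-$ is uniformly continuous, and $\rho_+$ is $1$-Lipschitz with $\rho_+(\theta)\geqslant\theta$. Both claims follow by letting $\eps\to0$.
\end{proof}

It remains to understand $\Theta$. For $t\geqslant\tau$, let $\mathcal G_t$ be the graph on $\{1,\dots,n\}$ in which $i\neq i'$ are adjacent if there are $j,l$ such that $|X_{ij}|$, $|X_{i'j}|$, $|Y_{il}|$ and $|Y_{i'l}|$ all exceed $t$. The matrix $\Theta$ is block diagonal along the components of $\mathcal G_\tau$. Write $D_{(k)}$ for the $k$-th largest $D_i$.

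\begin{prop}\label{prop:cluster}
For $m\geqslant2$ and $t\geqslant\tau$,
\begin{equation}\label{eq:comp}
\P\big(\Omega\text{ holds and }\mathcal G_t\text{ has a component with at least }m\text{ vertices}\big)\leqslant C_mN(Nh(t))^m.
\end{equation}
W.h.p.\ the components of $\mathcal G_\tau$ have at most $L$ vertices. For each fixed $k$, w.h.p.\ every component $\mathcal C$ of $\mathcal G_\tau$ with at least two vertices satisfies $\|\Theta_{\mathcal C}\|\leqslant D_{(k)}$.
\end{prop}

\begin{proof}
Condition on the unordered list of values of the large entries in each row of $X$ and of $Y$. Their positions are then uniform, independently for different rows and for the two matrices. On $\Omega$, a row is adjacent to another given row with conditional probability at most $(L^2/d)(L^2/p)$, whatever the positions in that other row. Removing leaves one at a time, a given tree on $m$ vertices is contained in $\mathcal G_t$ with conditional probability at most $(L^4/N)^{m-1}$.

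This probability vanishes unless each of the $m$ indices has an entry exceeding $t$ in both matrices, an event of probability at most $(Nh(t))^m$. Summing over the at most $C_mn^m$ trees gives \eqref{eq:comp}. Since $Nh(\tau)\leqslant q^2$, the second claim follows by taking $m=L$.

For the last claim, we compare a component with a single row carrying all of its large $X$-entries. The matrix $\Theta_{\mathcal C}$ is $\diag(1+U_i+V_i)$ plus a positive semidefinite matrix of trace $\sum_{i\in\mathcal C}U_iV_i$. Hence
\[
\|\Theta_{\mathcal C}\|\leqslant\Big(1+\sum_{i\in\mathcal C}U_i\Big)\Big(1+\max_{i\in\mathcal C}V_i\Big).
\]
Fix $2\leqslant m\leqslant L$ and $w>0$. We repeat the count of trees, giving the label $1$ to a vertex with maximal $V_i$. The other $m-1$ vertices must have $V_i>0$. The probability that $\Omega$ holds and some component of size $m$ has $\|\Theta_{\mathcal C}\|>w$ is thus at most
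\[
Cn\,q^{m-1}\,\P\big((1+U_1+\dots+U_m)(1+V_1)>w,\ \mathcal N\leqslant mL\big),
\]
where $\mathcal N$ is the number of large entries in $x_1,\dots,x_m$.

With $\pi=\P(|\xi|>\tau)$, the variable $U_1+\dots+U_m$ is a sum of $\mathcal N\sim\mathrm{Bin}(md,\pi)$ i.i.d.\ terms, and $U_1$ is a sum of $\mathrm{Bin}(d,\pi)$ terms with the same law. For $r\leqslant mL$,
\[
\P(\mathrm{Bin}(md,\pi)=r)\leqslant C\,\P(\mathrm{Bin}(d,\pi)=r).
\]
So the preceding bound is at most $Cqn\,\P(D_1>w)$. Choose $w$ with $\P(D_1>w)\leqslant\frac{\log n}n\leqslant\P(D_1\geqslant w)$. Then the bound tends to zero, while $D_{(k)}\geqslant w$ w.h.p.
\end{proof}

We now have all the ingredients for the statements of the introduction.

\begin{proof}[Proof of Theorem \ref{thm:diag}]
Work on the event of Proposition \ref{prop:cluster}, and let $i_1,\dots,i_k$ index the $k$ largest $D_i$ in decreasing order. Each $e_{i_r}$ is an eigenvector of $\Theta$. Indeed, either $i_r$ is isolated, or it lies in a block of norm at most $D_{(k)}\leqslant\Theta_{i_ri_r}$.

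On the orthogonal complement of $e_{i_1},\dots,e_{i_{k-1}}$, both $\Theta$ and $D$ are bounded by $D_{(k)}$. By Proposition \ref{prop:sparse},
\[
\Theta-o(1)D\preceq M_T\oplus I\preceq\Theta+o(1)D.
\]
The min-max principle gives $\lambda_k(M_T\oplus I)=(1+o(1))D_{(k)}$. By Proposition \ref{prop:spike},
\begin{equation}\label{eq:final}
\lambda_k(M)=(1+o(1))\,\rho_+(D_{(k)}).
\end{equation}
Finally $M_{(k)}=(1+o(1))D_{(k)}$, again by Proposition \ref{prop:sparse}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edges}]
Proposition \ref{prop:bulk} gives $\lambda_{n\wedge N}(M)\leqslant\lambda_-+o(1)$. With Proposition \ref{prop:left}, this proves (ii).

Suppose that both tails are $o(t^{-6})$. Then Assumption \ref{ass:delta} holds. Since $X$ and $Y$ have $O(d^3)$ entries, the largest squared entry is $o(d)$. On $\Omega$ this gives $D_{(1)}=1+o(1)$, and \eqref{eq:final} yields $\lambda_1(M)\to\lambda_+$.

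Conversely, suppose that $\lambda_1(M)\to\lambda_+$. By \eqref{eq:yhat},
\[
\lambda_1(M)\geqslant\max_iM_{ii}\geqslant(1-o(1))\max_{i,j}X_{ij}^2/d.
\]
So w.h.p.\ no $X_{ij}^2$ exceeds $(\lambda_++1)d$, and independence forces $nd\,\P(\xi^2>(\lambda_++1)d)\to0$. Since $d\sim\sqrt{n/(a\gamma)}$ and the tail is monotone, $t^6\P(|\xi|>t)\to0$. The same argument applies to $\eta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poisson}]
Assumption \ref{ass:delta} holds. Put $b_n=d^{6/\alpha-1}\geqslant1$. The $D_i$ are i.i.d., so by \eqref{eq:final} it is enough to prove that, for $t>0$,
\[
n\,\P(U_1+V_1+U_1V_1>b_nt)\to\gamma(ac_x+a^{2-\alpha/2}c_y)t^{-\alpha/2}.
\]
The right-hand side is the limit of $nd\,\P(\xi^2>db_nt)+np\,\P(\eta^2>pb_nt)$, which gives the lower bound.

For the upper bound, outside an event of probability $o(1/n)$, each of $U_1,V_1$ is a sum of at most $L$ terms. If $U_1+V_1>b_nt$, then either one term exceeds $(1-\eps)b_nt$ or two terms exceed $\eps b_nt/(2L)$. The second possibility has probability $O(n^{-2})$. For the product, Markov's inequality with exponents close to $\alpha$ gives
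\[
n\,\P(U_1V_1>\eps b_n)\leqslant nN\,\P\big(\xi^2\eta^2>\eps Nb_n/L^2\big)+o(1)\leqslant d^{1-\alpha/2+o(1)}+o(1)\to0.
\]
Letting $\eps\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corr}]
The matrix $\hat\Theta=D^{-1/2}\Theta D^{-1/2}$ is positive semidefinite with unit diagonal. W.h.p.\ its blocks have size at most $L$, so $\|\hat\Theta\|\leqslant L$. Proposition \ref{prop:sparse} then gives $\|R_T\oplus I-\hat\Theta\|=o(1)$. By Proposition \ref{prop:spike},
\begin{equation}\label{eq:R}
\lambda_1(R)=\rho_+(\lambda_1(\hat\Theta))+o(1),\qquad\lambda_n(R)=\rho_-(\lambda_n(\hat\Theta))+o(1),
\end{equation}
the second identity being for $\gamma<1$. If $t$ is of order $\sqrt d$, then $N(Nh(t))^k$ is of order $(t^{4+4/k}h(t))^k$.

Suppose first that $t^{4+4/k}h(t)\to0$, and fix $\eps>0$. By \eqref{eq:comp}, w.h.p.\ the components of $\mathcal G_{\eps\sqrt d}$ have at most $k-1$ vertices. If $i\neq i'$ are not adjacent in this graph, then in one of the two matrices no column has both of its entries in rows $i,i'$ above $\eps\sqrt d$ in modulus. On $\Omega$ this gives $|\hat\Theta_{ii'}|\leqslant CL\eps$. Each row of $\hat\Theta$ has at most $L$ nonzero entries. Hence $\hat\Theta$ is within $CL^2\eps$ in norm of a direct sum of correlation matrices of size at most $k-1$. Letting $\eps\to0$,
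\begin{equation}\label{eq:up}
\lambda_1(\hat\Theta)\leqslant k-1+o(1),\qquad\text{and}\qquad\|\hat\Theta-I\|=o(1)\ \text{ if }k=2.
\end{equation}

For the opposite direction, fix $\eps>0$ and let $t\sim\sqrt d/\eps$. Say that $i$ has type $(j,l)$ if $X_{ij}$ and $Y_{il}$ are the only large entries of $x_i$ and $y_i$, and both exceed $t$ in modulus. This has probability $\pi=(1+o(1))h(t)$, and $n\pi\to0$. Let $\mathcal N$ count the sets of $k$ indices with a common type, so that
\[
\E\mathcal N=N\binom nk\pi^k\geqslant c_\eps\big(t^{4+4/k}h(t)\big)^k.
\]
Disjoint sets give independent events, and two intersecting sets that are both counted have the same type. Therefore $\E\mathcal N^2\leqslant(\E\mathcal N)^2+C\,\E\mathcal N$, and $\P(\mathcal N>0)\geqslant\E\mathcal N/(C+\E\mathcal N)$.

On a set counted by $\mathcal N$ we have $U_i,V_i\geqslant c\eps^{-2}$. The corresponding submatrix of $\hat\Theta$ is thus within $C\eps^2$ of $ss^\top$ for some $s\in\{\pm1\}^k$. By interlacing,
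\begin{equation}\label{eq:low}
\lambda_1(\hat\Theta)\geqslant k-C\eps^2,\qquad\lambda_n(\hat\Theta)\leqslant C\eps^2.
\end{equation}
If $t^{4+4/k}h(t)\to\infty$, then \eqref{eq:low} holds w.h.p.\ for every $\eps$. If $t^{4+4/k}h(t)$ merely stays away from zero along some sequence $t_m\to\infty$, choose $n_m$ such that $\sqrt{d(n_m)}/\eps\sim t_m$. Along this subsequence, \eqref{eq:low} holds with probability bounded away from zero.

Part (i) now follows from \eqref{eq:R}, \eqref{eq:up} and \eqref{eq:low}. Since $k_\gamma-1\leqslant1+\sqrt\gamma<k_\gamma$, we have $\rho_+(k_\gamma-1)=\lambda_+<\rho_+(k_\gamma)$, and the choice $k=k_\gamma$ gives (ii). Since $\rho_-(1)=\lambda_-$ and $\rho_-(0)=0$, the choice $k=2$ gives (iii). Finally, for power tails, $t^{4+4/k}h(t)$ tends to infinity when $k<4/(\alpha_x+\alpha_y-4)$ and to zero when $k>4/(\alpha_x+\alpha_y-4)$. Together with (i) and $\lambda_1(R)\geqslant\lambda_+-o(1)$, this proves \eqref{eq:stair}.
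\end{proof}

\begin{thebibliography}{FMPW26}\small
\bibitem[AAB25]{AAB} S. Abou Assaly and L. Benigni, \emph{Eigenvalue distribution of the Hadamard product of sample covariance matrices in a quadratic regime}, arXiv:2502.12374.
\bibitem[AHH12]{AHH} A. Ambainis, A. W. Harrow and M. B. Hastings, \emph{Random tensor theory: extending random matrix theory to mixtures of random product states}, Comm. Math. Phys. 310 (2012).
\bibitem[ABP09]{ABP} A. Auffinger, G. Ben Arous and S. P\'ech\'e, \emph{Poisson convergence for the largest eigenvalues of heavy tailed random matrices}, Ann. Inst. Henri Poincar\'e Probab. Stat. 45 (2009).
\bibitem[BY93]{BY} Z. D. Bai and Y. Q. Yin, \emph{Limit of the smallest eigenvalue of a large dimensional sample covariance matrix}, Ann. Probab. 21 (1993).
\bibitem[BBP05]{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e, \emph{Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices}, Ann. Probab. 33 (2005).
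\bibitem[BS06]{BS} J. Baik and J. W. Silverstein, \emph{Eigenvalues of large sample covariance matrices of spiked population models}, J. Multivariate Anal. 97 (2006).
\bibitem[BBvH23]{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel, \emph{Matrix concentration inequalities and free probability}, Invent. Math. 234 (2023).
\bibitem[BGN11]{BGN} F. Benaych-Georges and R. R. Nadakuditi, \emph{The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices}, Adv. Math. 227 (2011).
\bibitem[BP25]{BP} L. Benigni and E. Paquette, \emph{Eigenvalue distribution of the neural tangent kernel in the quadratic scaling}, preprint (2025).
\bibitem[BZ26]{BZ} L. Benigni and Z. Zaklani, \emph{Hadamard product of independent random sample covariance matrices with correlation structure}, arXiv:2601.08041.
\bibitem[BvH24]{BvH} T. Brailovskaya and R. van Handel, \emph{Universality and sharp matrix concentration inequalities}, Geom. Funct. Anal. 34 (2024), arXiv:2201.05142.
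\bibitem[CT18]{CT} D. Chafa\"i and K. Tikhomirov, \emph{On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence}, Probab. Theory Related Fields 170 (2018).
\bibitem[CL26]{CL} G. Chen and X. Lyu, \emph{Tracy--Widom law for sample covariance matrices under quadratic form concentration}, arXiv:2610.41416.
\bibitem[CYY21]{CYY} B. Collins, J. Yao and W. Yuan, \emph{On spectral distribution of sample covariance matrices from large dimensional and large $k$-fold tensor products}, arXiv:2112.05995.
\bibitem[Dia23]{Dia} S. Diaconu, \emph{More limiting distributions for eigenvalues of Wigner matrices}, Ann. Probab. 51 (2023).
\bibitem[FMPW26]{FMPW} Z. Fan, R. Ma, E. Paquette and Z. Wang, \emph{Anisotropic local law for non-separable sample covariance matrices}, arXiv:2602.17960.
\bibitem[HM18]{HM} J. Heiny and T. Mikosch, \emph{Almost sure convergence of the largest and smallest eigenvalues of high-dimensional sample correlation matrices}, Stochastic Process. Appl. 128 (2018).
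\bibitem[KNH24]{KNH} D. Kogan, S. Nandy and J. Huang, \emph{Extremal eigenvalues of random kernel matrices with polynomial scaling}, arXiv:2410.17515.
\bibitem[KM15]{KM} V. Koltchinskii and S. Mendelson, \emph{Bounding the smallest singular value of a random matrix without concentration}, Int. Math. Res. Not. (2015).
\bibitem[Lyt18]{Lyt} A. Lytova, \emph{Central limit theorem for linear eigenvalue statistics for a tensor product version of sample covariance matrices}, J. Theoret. Probab. 31 (2018).
\bibitem[MP67]{MP} V. A. Marchenko and L. A. Pastur, \emph{Distribution of eigenvalues for some sets of random matrices}, Math. USSR-Sb. 1 (1967).
\bibitem[Sil89]{Sil} J. W. Silverstein, \emph{On the weak limit of the largest eigenvalue of a large dimensional sample covariance matrix}, J. Multivariate Anal. 30 (1989).
\bibitem[Sos04]{Sos} A. Soshnikov, \emph{Poisson statistics for the largest eigenvalues of Wigner random matrices with heavy tails}, Electron. Commun. Probab. 9 (2004).
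\bibitem[Tik15]{Tik} K. Tikhomirov, \emph{The limit of the smallest singular value of random matrices with i.i.d.\ entries}, Adv. Math. 284 (2015).
\bibitem[Tro11]{Tro11} J. A. Tropp, \emph{Freedman's inequality for matrix martingales}, Electron. Commun. Probab. 16 (2011).
\bibitem[Tro16]{Tro16} J. A. Tropp, \emph{The expected norm of a sum of independent random matrices: an elementary approach}, High Dimensional Probability VII, Birkh\"auser, 2016.
\bibitem[Ver12]{Ver} R. Vershynin, \emph{Introduction to the non-asymptotic analysis of random matrices}, Compressed Sensing, Cambridge University Press, 2012.
\bibitem[Yas15]{Yas} P. Yaskov, \emph{The necessary and sufficient conditions in the Marchenko--Pastur theorem}, arXiv:1511.02711.
\bibitem[YBK88]{YBK} Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah, \emph{On the limit of the largest eigenvalue of the large dimensional sample covariance matrix}, Probab. Theory Related Fields 78 (1988).
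\end{thebibliography}
\end{document}
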